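# Witten Models from Deep Networks on Free Superfields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supersymmetric neural network quantum mechanics is reflection positive when its input layer consists of free superfields. We determine which Witten models can be approximated by appending to such a layer a network that acts at equal times and whose parameters are ordinary random variables independent of the input. Width, depth and activations are unrestricted. The targets have a smooth superpotential and a normalizable bosonic zero-energy state. For one field on an interval, with reflecting boundary conditions, the models obtained are exactly the harmonic oscillator, the radial oscillator and the trigonometric Pöschl–Teller model, the last two with integer couplings. On $\mathbb R^D$ only quadratic superpotentials are obtained. For the superpotential $y^2/2+gy^4$, the smallest possible error in two-time correlators of the lowest component is $g^{2+o(1)}$ as $g\downarrow0$.

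**Contents**

1. Introduction
2. Reflection Positive Supernetworks
3. Realizing the Classical Models
4. A Tube Formula for Neural Networks
5. Applications to Witten Models
6. Conclusions

Appendix A. Proof of the Transfer Rules

Appendix B. Proof of Convergence in Superspace

## 1 Introduction

A neural network with random parameters defines a Euclidean field theory, which for many architectures becomes free at infinite width [1, 2]. Interactions arise from finite width, from dependence among the parameters [3], or from composing a given random field with further layers. The last mechanism has the advantage that the new theory inherits structure from its input. Ferko and Halverson [4] showed that it preserves reflection positivity (RP), and used it to build quantum mechanical models from Ornstein–Uhlenbeck inputs.

Frank, Halverson, Maiti and Ruehle [5] showed that the same mechanism preserves supersymmetry. Their input neurons are periodic functions of the super-affine pre-activations

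$$
W_i\tau+\xi_i\theta+\bar\xi_i\bar\theta+b_i, \tag{1.1}
$$

and any independent network appended to this layer has supersymmetric correlators. The resulting large class of interacting theories is not RP in general, and they propose combining their construction with those of [4].

It is not clear in advance how much such a combination can achieve. If the architecture and the parameter density are both unrestricted, neural networks are universal [4, 6]. The obstructions known in one dimension concern finite width: fixed-feature networks cannot reproduce a Källén–Lehmann two-point function [7], and cosine networks with finitely many masses violate RP [8]. Finite-width errors are quantified in [9]. None of these results restricts the limits of deep networks on an RP input.

In this paper we carry out the combination for free inputs and find which of Witten's models [10] it reaches. Section 2 replaces (1.1) by its quantized version, so that every appended network is both supersymmetric and RP. The closure of this class also contains the lowest components of networks on Gaussian RP inputs. A target is specified by a smooth superpotential $h$ with normalizable ground state density $\rho=e^{-2h}$, and has reflecting boundary conditions if its domain has a boundary. For one field, we prove that the target is a limit of networks if and only if, up to translation and reflection,

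$$
\rho\propto e^{-\omega y^2},\qquad \rho\propto y^k e^{-\omega y^2},\qquad\text{or}\qquad \rho\propto\sin^k(\omega y)\cos^l(\omega y), \tag{1.2}
$$

on $\mathbb R$, $(0,\infty)$ and $(0,\pi/2\omega)$ respectively, with $\omega>0$ and $k,l$ non-negative *integers*. Section 3 constructs these models. Section 4 expresses the derivatives of $\rho$ through the Hessian of any approximating network. Section 5 uses this to exclude all other models, to exclude all interacting targets on $\mathbb R^D$, and to show that a weak quartic superpotential can be matched at first order in its coupling but not at second order.

Several ingredients have classical counterparts. The densities (1.2) belong to the Hermite, Laguerre and Jacobi diffusions, whose integer cases are well known to be projections of Gaussian and spherical processes [11, 12]. An exact smooth realization of a one-field model would be an isoparametric function on flat space. The list (1.2) is what Weyl's tube formula [13] and Terng's theory of isoparametric submanifolds of Hilbert space [14] suggest, and our deep architecture is a randomized, discrete form of the parallel transport map of [15]. That theory does not apply to approximating networks, which are merely measurable, have unbounded input dimension, and are constrained only through correlators. Our main technical result is a tube formula under these hypotheses, with errors independent of the dimension.

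## 2 Reflection Positive Supernetworks

This section defines the networks, the targets and the distance between them, and states the results.

### 2.1 The Free Input Layer

Let $T=\prod_{i=1}^N\mathbb R/2\pi r_i\mathbb Z$ be a flat torus with coordinates $z_i$, where $N$ and the radii are arbitrary. Let $(\Omega,P)$ be a probability space, which holds the parameters of the later layers. We give $M=\Omega\times T$ the product probability measure, with expectation $\mathbb E$ and norms $\|\cdot\|_p$. Derivatives on $M$ act on $z$ only.

On square-integrable differential forms on $T$, depending on the parameters, set

$$
Q=d,\qquad \bar Q=d^\dagger,\qquad 2H=\{Q,\bar Q\}=-\Delta .
$$

The vacuum is the constant function $1$. An operator $O$ defines a superfield $\mathcal G^{-1}O\mathcal G$, where $\mathcal G=e^{-(H\tau+\theta Q+\bar\theta\bar Q)}$. For the coordinates this gives

$$
Z_i=B_i(\tau)+\xi_i\theta+\bar\xi_i\bar\theta+b_i .
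$$

Here $B_i$ are independent Brownian motions, $b_i$ are uniform biases, $\xi_i=-dz_i\wedge$ and $\bar\xi_i=(dz_i\wedge)^\dagger$. This is (1.1) with the straight path replaced by a Brownian one and the Grassmann weights by canonical fermions.

A **supernetwork** is any measurable map $x:M\to\mathbb R^D$, promoted to a superfield in this way. The definition includes every network with independent random parameters acting on the post-activations $\cos(Z_i/r_i)$ and $\sin(Z_i/r_i)$. Its lowest component is the stationary process $x(\tau)$ obtained by evaluating $x$ at $z=b+B(\tau)$.

After expanding in the odd coordinates, superspace correlators of bounded observables at distinct times are linear combinations of

$$
\langle1|\,f_0(x)\,\mathcal K_1\,f_1(x)\cdots\mathcal K_n\,f_n(x)\,|1\rangle,\qquad \mathcal K_j=P_j(Q,\bar Q)\,e^{-\tau_jH}, \tag{2.1}
$$

with $P_j$ polynomials and $\tau_j>0$. They are supersymmetric because both supercharges annihilate the vacuum. They are RP because they are computed in a positive Hilbert space with $\bar Q=Q^\dagger$.

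### 2.2 Witten Models and Realizability

Let $\mathcal X$ be either $\mathbb R^D$ or an open interval, and let $h\in C^\infty(\mathcal X)$ be such that $\rho=e^{-2h}$ is a probability density. After conjugation by the ground state, the bosonic Hamiltonian of the Witten model is

$$
H_h=-\tfrac12L,\qquad L=\Delta+\nabla\log\rho\cdot\nabla,
$$

on $L^2(\rho)$, with inner product $\langle\cdot,\cdot\rangle$. We define it by the form $\frac12\int|\nabla f|^2\rho$ on its maximal domain. This is the meaning of *reflecting boundary conditions*. For $D=1$ the full Hilbert space is $L^2(\rho)\oplus L^2(\rho)\,dy$, with $Q_hf=f'dy$ on that domain, $\bar Q_h=Q_h^\dagger$ and $2H_h=\{Q_h,\bar Q_h\}$.

We compare a supernetwork with this model through two-time correlators of the lowest component:

$$
\operatorname{dist}(x,h)=\sup_{0\le\tau\le1}\ \sup_{f,\tilde f}\ \Big|\,\mathbb E\big[f(x(\tau))\tilde f(x(0))\big]-\langle f,e^{-\tau H_h}\tilde f\rangle\Big| . \tag{2.2}
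$$

The functions $f,\tilde f:\mathbb R^D\to[-1,1]$ range over all 1-Lipschitz functions. The same formula defines a distance between any two stationary processes. Let $\delta(h)$ be the infimum of (2.2) over all supernetworks, and call $h$ **realizable** if $\delta(h)=0$.

> **Theorem 1 (one field).** Let $\mathcal X$ be an open interval and $h$ as above. Then $h$ is realizable if and only if, up to $y\mapsto\pm y+c$, the pair $(\mathcal X,\rho)$ is one of those in (1.2). Moreover, along any sequence with $\operatorname{dist}(x_\nu,h)\to0$, all correlators (2.1) with bounded Lipschitz $f_j$ converge to those of the Witten model.

> **Theorem 2 (several fields).** Let $\mathcal X=\mathbb R^D$ and $h$ as above. Then $h$ is realizable if and only if it is a quadratic polynomial.

> **Theorem 3 (weak coupling).** Let $h_g=\frac12y^2+gy^4+\text{const}$ on $\mathbb R$. There is a constant $C$, and for each $\eta>0$ a constant $c_\eta>0$, such that
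> $$c_\eta\,g^{2+\eta}\le\delta(h_g)\le Cg^2\qquad(0<g\le1).$$

We will use two elementary properties of the distance.

**Lemma 4.** *(a) Suppose that, for every $\tau\geq0$, the laws of $(x_\nu(\tau),x_\nu(0))$ converge weakly to the corresponding law of a stationary process that is continuous in probability. Then the distance from $x_\nu$ to that process tends to zero.*

*(b) If $\operatorname{dist}(x_\nu,h)\to0$, then $\mathbb E[f(x_\nu)H^je^{-\tau H}\tilde f(x_\nu)]\to\langle f,H_h^je^{-\tau H_h}\tilde f\rangle$ for all bounded Lipschitz $f,\tilde f$, all $j\ge0$ and all $\tau>0$.*

*Proof.* (a) The functions $\tau\mapsto\mathbb E[f(x_\nu)e^{-\tau H}f(x_\nu)]$ are monotone and have a continuous pointwise limit, so they converge uniformly on $[0,1]$. Polarization handles $f\ne\tilde f$. Tightness and the Arzelà–Ascoli theorem give uniformity in $f,\tilde f$.

(b) The Laplace transforms of the spectral measures of $f(x_\nu)$ converge on $[0,1]$ to that of the spectral measure of $f$. The measures therefore converge weakly, and we polarize. ∎

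### 2.3 Gaussian Input Layers

One could instead feed the network with Gaussian superfields, such as an infinite-width layer produces. Suppose their lowest components form a centered stationary Gaussian process $\gamma(\tau)\in\mathbb R^n$ with the RP covariance

$$
\mathbb E[\gamma(\tau)\gamma(0)^{\mathsf T}]=\int_{[0,\infty)}e^{-m|\tau|}\,\mu(dm),
$$

where $\mu$ is a finite measure with values in positive semidefinite matrices. This includes the Ornstein–Uhlenbeck inputs of [4].

**Lemma 5.** *Let $G$ be a jointly measurable function of $\gamma$ and of independent random parameters. Then the process $G(\gamma(\tau))$ is a limit of lowest components of supernetworks in the distance (2.2).*

*Proof.* Choose finite sums $\mu_\nu=\sum_ac_ac_a^{\mathsf T}\delta_{m_a}$, with $m_a>0$, that converge weakly to $\mu$. On a circle of radius $r_a=(2m_a)^{-1/2}$, the neuron $\sqrt2\cos(z/r_a)$ has covariance $e^{-m_a|\tau|}$. By the Lindeberg Central Limit Theorem,

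$$
\gamma_\nu=\sqrt{2/\nu}\,\sum_ac_a\sum_{i=1}^\nu\cos(z_{ai}/r_a)
$$

converges to $\gamma$ in finite-dimensional distributions. If $G$ is continuous in $\gamma$, Lemma 4(a) applies to $G(\gamma_\nu)$. A general $G$ is a limit in probability of such functions, and by stationarity this approximation is uniform in $\tau$. ∎

Allowing these inputs therefore does not change $\delta(h)$. All our lower bounds hold for them, however their fermions are represented.

## 3 Realizing the Classical Models

We now prove the existence statements in Theorems 1 and 2. It suffices to treat the lowest component, since Appendix B shows that for one field the remaining correlators follow.

### 3.1 Oscillators from Width

If $h$ is quadratic, the target is an Ornstein–Uhlenbeck process and Lemma 5 applies. For the radial oscillator, let $\gamma$ be the Ornstein–Uhlenbeck process on $\mathbb R^{k+1}$ with generator $\frac12\Delta-\omega\gamma\cdot\nabla$, and take $G=|\gamma|$. The semigroup preserves radial functions, on which its form is $\frac12\int f'^2\rho$ with $\rho\propto y^ke^{-\omega y^2}$.

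The domain of this form is the maximal one. For $k=0$ this follows by even reflection. For $k\ge1$ it follows because submanifolds of codimension at least two are removable for the Sobolev space $H^1$.

### 3.2 The Pöschl–Teller Model from Depth

Set $\kappa=k+l+2$, and let $J$ generate rotations of the first two coordinates of $\mathbb R^\kappa$. Draw $u_0$ uniformly from the sphere $S^{\kappa-1}$ and weight matrices $O_1,\dots,O_N$ from the Haar measure on $O(\kappa)$, all independently. Take all radii equal to $r$, where $r^2=N/\big(\omega^2\binom\kappa2\big)$, and define a network of depth $N$ by

$$
u_j=O_j\,e^{z_jJ/r}\,u_{j-1},\qquad j=1,\dots,N .
$$

Each layer is linear, and is gated by the cosine and sine of one input neuron.

Write $u_N=g_je^{z_jJ/r}u_{j-1}$, so that $g_N=O_N$ and $g_j=g_{j+1}e^{z_{j+1}J/r}O_j$. For fixed $z$, the $g_j$ are independent Haar matrices, and $u_N$ is uniform and independent of them. Shifting $z_j$ by $s$ rotates $u_N$ by $\exp(s\,g_jJg_j^{-1}/r)$. If $X_j$ is the Killing field of $g_jJg_j^{-1}$, it follows that

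$$
\Delta\big[f(u_N)\big]=r^{-2}\sum_{j=1}^N(X_j^2f)(u_N). \tag{3.1}
$$

By invariance under signed permutations, the entries of $g_jJg_j^{-1}$ above the diagonal are orthogonal in $L^2$ and have equal second moments. Their squares sum to one. Hence the mean of $X_j^2$ is $\Delta_S/\binom\kappa2$, where $\Delta_S$ is the spherical Laplacian.

Conditionally on $u_N$, the terms in (3.1) are bounded and i.i.d. For a spherical harmonic with $-\frac12\omega^2\Delta_Sf=\lambda f$, we obtain $\|(H-\lambda)f(u_N)\|_2=O(N^{-1/2})$. Duhamel's formula then gives

$$
\big\|e^{-\tau H}f(u_N)-e^{-\lambda\tau}f(u_N)\big\|_2=O(\tau N^{-1/2}).
$$

The map $f\mapsto f(u_N)$ is an $L^2$ isometry and the harmonics are complete. The two-time laws of $u_N$ therefore converge to those of the diffusion generated by $\frac12\omega^2\Delta_S$.

Finally, split $u_N=(u',u'')\in\mathbb R^{k+1}\times\mathbb R^{l+1}$ and output

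$$
x=\omega^{-1}\arcsin|u'| .
$$

On $O(k+1)\times O(l+1)$-invariant functions, the spherical form is $\frac12\int f'^2\rho$ with $\rho\propto\sin^k(\omega y)\cos^l(\omega y)$. Its domain is maximal for the reasons given in Section 3.1. By Lemma 4(a), this model is realizable.

## 4 A Tube Formula for Neural Networks

We turn to the obstruction. As motivation, suppose that a smooth network realized a one-field model exactly. Then $|\nabla x|=1$, so the level sets of $x$ would be parallel hypersurfaces in a flat torus. Moving a distance $s$ along the normal multiplies their area element by $\det(1+s\nabla^2x)$, and this factor would equal $\rho(x+s)/\rho(x)$. But the determinant has only real zeros. In this section we prove an approximate form of this identity for arbitrary supernetworks.

### 4.1 Smoothing and Transfer Rules

Fix an integer $R\ge2$. Consider a supernetwork with $\operatorname{dist}(x,h)\le\varepsilon$, where $0<\varepsilon\le(2R+1)^{-R}$, and put $t=\varepsilon^{1/R}$. For bounded $f$ define

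$$
\hat f=\big[1-(1-e^{-tH})^R\big]f(x). \tag{4.1}
$$

Our test functions form the algebra $\mathcal T=\mathbb R+C_c^\infty(\mathcal X)$, which is preserved by $L$.

The notation $\tilde O(\varepsilon^s)$ denotes a quantity bounded by $Kt^{-c}\varepsilon^s=K\varepsilon^{s-c/R}$. Neither $K$ nor $c$ depends on the network, on $N$ or on $\varepsilon$, and **$c$ does not depend on $R$**. The loss $c/R$ can thus be made arbitrarily small at the end of any finite computation.

Tensors are measured in the Hilbert–Schmidt norm. We call a tensor field $Z$ on $M$:

- *moderate* if $\|Z\|_p=\tilde O(1)$ for all $p<\infty$, with $c$ independent of $p$;
- *small* if it is moderate and $\|Z\|_2=\tilde O(\varepsilon^{1/2})$;
- *regular* if $\|\nabla^r\Delta^jZ\|_p\le K_{r,j,p}\,t^{-c-r/2-j}$ for all $r,j\geq0$ and $p<\infty$, with $c$ independent of $r,j,p,R$.

For a regular scalar $Z$ and $f\in\mathcal T$, write $Z\approx f$ if $Z-f(x)$ is small. Write $Z\simeq f$ if, in addition,

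$$
\mathbb E\big[\varphi(x)\,(Z-f(x))\big]=\tilde O(\varepsilon)\qquad\text{for every }\varphi\in\mathcal T .
$$

In particular, $Z\simeq f$ implies $\mathbb EZ=\int f\rho+\tilde O(\varepsilon)$. The weaker relation suffices for the classification, while the stronger one gives the sharp exponent in Theorem 3. The following rules are proved in Appendix A.

**Lemma 6 (transfer rules).**

1. *Each $\hat f$ is regular. Regularity is preserved by sums, $\nabla$, $\Delta$, and products in which indices are contracted between the two factors.*
2. *The product of a small field and a moderate field is small. If $Z$ is regular and small, so are $\nabla Z$ and $\Delta Z$.*
3. *$\hat f\simeq f$ for every $f\in\mathcal T$.*
4. *If $Z_1\simeq f_1$ and $Z_2\simeq f_2$, then linear combinations correspond, and*
$$Z_1Z_2\simeq f_1f_2,\qquad\Delta Z_1\simeq Lf_1,\qquad\nabla Z_1\cdot\nabla Z_2\simeq\nabla f_1\cdot\nabla f_2 .$$
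*The same holds with $\approx$ throughout.*

*The constants are uniform when the test functions have a common compact support, up to constants, on which they and the derivatives of $h$ are bounded in every $C^m$ norm.*

### 4.2 The Hessian of the Network

Fix a unit vector $v\in\mathbb R^D$ and a cutoff $\chi\in C_c^\infty(\mathcal X)$. Choose $a\in C_c^\infty(\mathcal X)$ with $a(y)=v\cdot y$ near the support of $\chi$, and define

$$
A=\hat a,\qquad S=\nabla^2A,\qquad\det(1+sS)=\sum_{n\ge0}e_ns^n .
$$

Each $e_n$ is a polynomial, independent of $N$, in $\Delta A$ and the traces $\operatorname{tr}S^j$ with $j\ge2$. It is therefore regular.

For regular $Z$ and $f\in C^\infty(\mathcal X)$, write $Z\approx_\chi f$ if $\hat\chi^mZ\approx\chi^mf$ for some $m\ge1$ independent of $R$. The relation then holds for all larger $m$. Define $\simeq_\chi$ likewise. Both relations respect sums and products. They also carry $\nabla A\cdot\nabla Z$ to $\partial_vf$, by Lemma 6 and the identity

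$$
\hat\chi^{m+1}\nabla A\cdot\nabla Z=\hat\chi\,\nabla A\cdot\nabla(\hat\chi^mZ)-m\,(\hat\chi^mZ)\,\nabla A\cdot\nabla\hat\chi .
$$

> **Proposition 7 (tube formula).** Let $q_n=\partial_v^n\rho/(n!\,\rho)$. Then $e_n\approx_\chi q_n$ for every $n$. If $D=1$, then $e_n\simeq_\chi q_n$.

*Proof.* The case $n=0$ is immediate. For $n=1$ we have $e_1=\Delta A\simeq La$, and $La=q_1$ on the support of $\chi$.

For $n\geq2$ we use the Newton tensors, defined by $\mathcal N_{-1}=0$ and $\mathcal N_n=e_n\mathbb 1-S\mathcal N_{n-1}$. They satisfy $\operatorname{tr}(S\mathcal N_{n-1})=ne_n$, and they are divergence free when $S$ is a Hessian in flat space [16]. Their operator norms are moderate. Put $U=|\nabla A|^2$, so that $\nabla U=2S\nabla A$. Then

$$
ne_n=\operatorname{div}(\mathcal N_{n-1}\nabla A)=e_1e_{n-1}+\nabla A\cdot\nabla e_{n-1}-\tfrac12Y_n, \tag{4.2}
$$

where

$$
Y_n=\operatorname{div}(\mathcal N_{n-2}\nabla U)=e_{n-2}\,\Delta U+\sum_{j=1}^{n-2}(-1)^je_{n-2-j}\operatorname{tr}(S^j\nabla^2U). \tag{4.3}
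$$

The target coefficients obey $nq_n=q_1q_{n-1}+\partial_vq_{n-1}$. By induction, it suffices to prove $Y_n\approx_\chi0$, and $Y_n\simeq_\chi0$ when $D=1$.

Since $\chi(|\nabla a|^2-1)=0$, the field $F=\hat\chi(U-1)$ is regular and small. By Lemma 6(2), so are

$$
\begin{aligned}
\hat\chi^2\nabla U&=\hat\chi\nabla F-F\nabla\hat\chi,\\
\hat\chi^3\nabla^2U&=\hat\chi\nabla(\hat\chi^2\nabla U)-2\nabla\hat\chi\otimes\hat\chi^2\nabla U,\\
\hat\chi^3\Delta U&=\hat\chi^2\Delta F-2\nabla\hat\chi\cdot\hat\chi^2\nabla U-\hat\chi F\Delta\hat\chi .
\end{aligned}
$$

By (4.3), $\hat\chi^3Y_n$ is small. This proves the first claim.

Now let $D=1$, and take $v=1$ without loss of generality. Choose $m\ge5$ large enough that $\hat\chi^{m-1}e_{n-2}\simeq\chi^{m-1}q_{n-2}$. Given $\varphi\in\mathcal T$, put

$$
V=\hat\chi\nabla\hat\varphi+m\hat\varphi\nabla\hat\chi,\qquad\beta=\chi\varphi'+m\varphi\chi' .
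$$

A product of two small fields has expectation $\tilde O(\varepsilon)$. We may therefore replace $\varphi(x)$ by $\hat\varphi$ and integrate by parts, which gives

$$
\mathbb E[\varphi(x)\hat\chi^mY_n]=-\mathbb E\big[\hat\chi^{m-1}e_{n-2}\,V\cdot\nabla U\big]+\mathbb E\big[(\hat\chi^2SV)\cdot(\hat\chi^{m-3}\mathcal N_{n-3}\nabla U)\big]+\tilde O(\varepsilon).
$$

We have $V\cdot\nabla U\simeq\beta\,(a'^2)'=0$, so the first term is $\tilde O(\varepsilon)$.

For the second term, expanding the square gives $|V-\hat\beta\nabla A|^2\simeq(\beta-\beta a')^2=0$. Taking the expectation shows that $V-\hat\beta\nabla A$ is small. Hence

$$
\hat\chi^2SV=\hat\chi^2S(V-\hat\beta\nabla A)+\tfrac12\hat\beta\,\hat\chi^2\nabla U
$$

is small. The other factor is small because $m-3\ge2$. The second term is thus also $\tilde O(\varepsilon)$, and $Y_n\simeq_\chi0$. ∎

## 5 Applications to Witten Models

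We first derive a constraint on the complex zeros of the ground state, and then apply it to each class of targets.

### 5.1 Zeros of the Ground State

**Proposition 8.** *Let $h$ be realizable, $y\in\mathcal X$, and $v$ a unit vector. Then $s\mapsto\rho(y+sv)$ extends to an entire function of order at most two, all of whose zeros are real.*

*Proof.* Choose $\chi=1$ near $y$ and fix $n_0$. Take $R$ large enough that the losses $c/R$ in Proposition 7 are less than $1/2$ for $n\le n_0$. Along networks with $\varepsilon\to0$, we then have $\chi(x)^m(e_n-q_n(x))\to0$ in $L^2$ for these $n$. The probability that $x$ lies in any given neighborhood of $y$ stays bounded below. Hence there are real symmetric matrices whose coefficients $e_1,\dots,e_{n_0}$ are arbitrarily close to $q_1(y),\dots,q_{n_0}(y)$.

Letting $n_0$ grow, we obtain real symmetric matrices $S_\nu$ with $e_n(S_\nu)\to q_n(y)$ for every $n$. We now follow the classical argument of Laguerre and Pólya [17, Ch. VIII]. The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives

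$$
|\det(1+sS_\nu)|\le\exp\Big(|e_1||s|+\tfrac12(e_1^2-2e_2)|s|^2\Big),\qquad s\in\mathbb C. \tag{5.1}
$$

These polynomials therefore converge locally uniformly to $\sum_nq_n(y)s^n$. The limit equals $1$ at $s=0$, has only real zeros by Hurwitz's theorem, and obeys (5.1) with $q_1(y),q_2(y)$ in place of $e_1,e_2$.

Cauchy's estimate on $|s|=1$ now bounds $|q_n(y)|$ uniformly in $n$ and locally uniformly in $y$. So $\rho$ is real analytic along the line. Consequently $\rho(y+sv)=\rho(y)\sum_nq_n(y)s^n$ whenever $y+sv\in\mathcal X$. ∎

### 5.2 Models on $\mathbb R^D$

If $\mathcal X=\mathbb R^D$, the function in Proposition 8 has no real zeros either, since $\rho>0$. By Hadamard's theorem it is the exponential of a polynomial of degree at most two. Thus $\partial_v^3h=0$ at every point and in every direction, and $h$ is quadratic. Together with Section 3.1, this proves Theorem 2. ∎

The conclusion is not special to supersymmetry. If $-\frac12\Delta+\mathcal V$ has a smooth potential and a positive normalizable ground state $e^{-h}$, its ground state process is the lowest component of the Witten model for $h$. Since $\mathcal V=\frac12(|\nabla h|^2-\Delta h)+\text{const}$, this process is realizable only for quadratic $\mathcal V$. Deep networks on Ornstein–Uhlenbeck inputs therefore cannot converge to the anharmonic oscillator, or to $\phi^4$ theory on a finite spatial lattice.

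### 5.3 Models with a Boundary

Let $h$ be realizable on an interval with a finite endpoint, which we take to be the left endpoint $0$. By Proposition 8, $\rho=y^k\rho_0(y)$ with $\rho_0$ entire, $\rho_0(0)>0$ and $k$ a non-negative integer. This is the origin of the integer couplings. It remains to establish a reflection symmetry. Let $\mathcal D=\bigcap_j\operatorname{Dom}(H_h^j)$.

**Lemma 9.** *If $f\in\mathcal D$ is bounded and Lipschitz, then $f^2\in\mathcal D$.*

*Proof.* Extend $f$ to $\mathbb R$ by constants. Fix $j\geq2$, and use (4.1) with $R=j$ and an arbitrary $t>0$, now unrelated to $\varepsilon$. Estimate (A.1) and the Leibniz rule give $\|H^j(\hat f^{\,2})\|_2\le Kt^{-j}$ for every network. Hence, for $s>0$,

$$
\|(1-e^{-sH})^jf(x)^2\|_2\le\|f(x)^2-\hat f^{\,2}\|_2+s^j\|H^j(\hat f^{\,2})\|_2\le K\|(1-e^{-tH})^jf(x)\|_2+K(s/t)^j .
$$

By Lemma 4(b), the inequality between the outer expressions passes to the Witten model. There the first term on the right is at most $Kt^j\|H_h^jf\|$. Taking $t=\sqrt s$ shows that the spectral weight of $f^2$ above energy $1/s$ is $O(s^j)$. Since $j$ is arbitrary, $f^2\in\mathcal D$. ∎

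**Lemma 10.** *The function $\rho_0$ is even.*

*Proof.* Let $\zeta$ be a smooth cutoff of small support, equal to $1$ near $0$. Let $\mathcal A$ be the set of real analytic germs $u$ at $0$ with $\zeta u\in\mathcal D$. The choice of $\zeta$ is irrelevant because $C_c^\infty(\mathcal X)\subset\mathcal D$. By Lemma 9 and polarization, $\mathcal A$ is an algebra. Note that

$$
Ly^s=s(s+k-1)\,y^{s-2}+\text{higher powers}. \tag{5.2}
$$

We claim that every $u\in\mathcal A$ has $u'(0)=0$. For $k=0$ this is the Neumann condition. For $k\ge1$, a nonzero $u'(0)$ would give $Lu$ a pole. A germ with leading power $y^s$, $s<0$, has finite energy only if $2s+k>1$, and in that case the coefficient in (5.2) is nonzero. Each further application of $L$ would then lower the leading power by two, until the energy became infinite. This contradicts $\zeta u\in\mathcal D$.

It follows that $Lu$ is analytic and belongs to $\mathcal A$. By (5.2), a germ in $\mathcal A$ vanishing to odd order would lead to one vanishing to order one. So every nonzero element of $\mathcal A$ vanishes to even order.

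Now consider the analytic germ

$$
w(y)=\int_0^y\frac{dy_1}{\rho(y_1)}\int_0^{y_1}\rho(y_2)\,dy_2=\frac{y^2}{2k+2}+\cdots,\qquad Lw=1 .
$$

For any $f\in L^2(\rho)$, the product $\rho w'f=O(y^{k+1}|f|)$ tends to zero along some sequence $y\to0$. Integration by parts against the form domain therefore produces no boundary term, and $\zeta w\in\operatorname{Dom}(H_h)$. Moreover $\zeta\in\mathcal D$ and $L(\zeta w)-\zeta\in C_c^\infty(\mathcal X)$. Thus $1,w\in\mathcal A$.

By subtracting multiples of $1,w,w^2,\dots$ in turn, we see that every element of $\mathcal A$ is a formal power series in $w$. This applies to $w'^2=\frac12L(w^2)-w$, so $w'^2=\Phi(w)$ for a formal series $\Phi$. Differentiating gives $w''=\frac12\Phi'(w)$. With $w(0)=w'(0)=0$, this equation determines the Taylor coefficients of $w$ recursively, and it is invariant under $y\mapsto-y$. Hence $w$ is even, and $\rho'/\rho=(1-w'')/w'$ is odd. ∎

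We can now complete the classification in Theorem 1.

- **Case I: $\mathcal X=\mathbb R$.** This is Theorem 2.
- **Case II: $\mathcal X=(0,\infty)$.** The function $\rho_0$ is even, has only real zeros, and has none on $[0,\infty)$. Hadamard's theorem gives $\rho_0\propto e^{-\omega y^2}$, and integrability gives $\omega>0$.
- **Case III: $\mathcal X=(0,\pi/2\omega)$.** Let $k,l$ be the orders of vanishing at the two ends. By Lemma 10, $\rho$ is even or odd under reflection about each end. Its zeros are therefore exactly those of $\sin^k(\omega y)\cos^l(\omega y)$, with the same multiplicities. The quotient is the exponential of a polynomial, and is positive and periodic on $\mathbb R$. It is thus constant.

Existence was shown in Section 3, and the last statement of the theorem is proved in Appendix B. ∎

### 5.4 The Quartic Superpotential at Weak Coupling

We finally prove Theorem 3.

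**Lower bound.** Let $\sigma_n=\operatorname{tr}S^n$. Newton's identities express $\sigma_n$ as a polynomial in $e_1,\dots,e_n$. Comparing $\log\det(1+sS)$ with $\log[\rho(y+s)/\rho(y)]$, Proposition 7 gives

$$
\sigma_n\simeq_\chi\frac{2(-1)^n}{(n-1)!}\,h^{(n)} .
$$

For $h_g$ this yields $\sigma_2\simeq_\chi2+24gy^2$, $\sigma_4\simeq_\chi8g$ and $\sigma_6\simeq_\chi0$. On the other hand, $S$ has real eigenvalues, so $\sigma_2\sigma_6\ge\sigma_4^2$ pointwise by the Cauchy–Schwarz inequality. Fix $\chi$ with $\chi=1$ on $[-1,1]$. For a sufficiently large even $m$,

$$
0\le\mathbb E\big[\hat\chi^m(\sigma_2\sigma_6-\sigma_4^2)\big]=-64g^2\int\chi^m\rho+\tilde O(\varepsilon).
$$

The constants are uniform for $0<g\le1$, and the integral is bounded below. Thus $g^2\le K_R\,\varepsilon^{1-c/R}$ whenever some network lies within distance $\varepsilon\le(2R+1)^{-R}$ of the target. Choosing $R>c$ with $2/(1-c/R)\le2+\eta$ gives $\delta(h_g)\ge c_\eta g^{2+\eta}$.

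**Upper bound.** Since $\delta\le2$, we may assume $g\le1/12$. Put $k=\lceil1/(6g)\rceil\ge2$ and $\omega^2=2/k$, and consider

$$
\tilde\rho\propto\cos^k(\omega y),\qquad\tilde h'=\omega^{-1}\tan(\omega y),\qquad|y|<\pi/2\omega .
$$

After a translation this is the third density in (1.2), with $l=k$ and frequency $\omega/2$. It is therefore realizable.

We have $\omega^2/3=4g+O(g^2)$, and $|\tan u-u-u^3/3|\le K|u|^5/\cos u$ for $|u|<\pi/2$. Hence

$$
|h_g'-\tilde h'|\le Kg^2\Big(|y|^3+\frac{|y|^5}{\cos\omega y}\Big).
$$

Also $\cos^{k-1}(\omega y)\le e^{-y^2/2}$ throughout the interval, while $\cos^k(\omega y)\ge1-y^2$ for $|y|\le1$. Together these give $\int|h_g'-\tilde h'|\,\tilde\rho\le Kg^2$.

Start the diffusions $dy=-h_g'(y)d\tau+dB$ and $d\tilde y=-\tilde h'(\tilde y)d\tau+dB$ in their stationary laws, and drive them with the same Brownian motion. The second never reaches its boundary because $k\ge2$. Since $h_g''\ge1$, almost everywhere in $\tau$ we have

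$$
\frac{d}{d\tau}|y-\tilde y|\le-|y-\tilde y|+|h_g'-\tilde h'|(\tilde y).
$$

So $\limsup_{\tau\to\infty}\mathbb E|y(\tau)-\tilde y(\tau)|\le Kg^2$. Each process is stationary, so their two-time correlators may be compared at late times. Their distance is then at most $2Kg^2$, and the triangle inequality gives $\delta(h_g)\le Cg^2$. ∎

## 6 Conclusions

We have combined the supersymmetric input layer of [5] with the reflection positive deep networks of [4], and determined which Witten models with a smooth superpotential and a normalizable bosonic zero-energy state can result from free inputs.

For one field with reflecting boundary conditions there are three families. Section 3 obtained the oscillators from wide networks and the Pöschl–Teller model from deep ones, and the convergence extends to fermionic correlators. The tube formula of Section 4 forces the ground state density to be entire with only real zeros. In Section 5 this quantized the couplings and, with the reflection symmetry at the boundary, excluded every other model. Exact solvability is not sufficient: the Morse model and radial oscillators with non-integer $k$ are both absent. On $\mathbb R^D$ no interacting target survives. For a weak quartic superpotential the best error has exponent two, although we have not determined whether the loss $g^\eta$ in the lower bound can be removed.

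These results assume a free input, a network acting at equal times, and later parameters that are independent of the input. They are therefore consistent with the universality theorems [4, 6]. Reaching a general superpotential requires giving up one of these assumptions, for instance through independence breaking [3, 5] or through layers that are nonlocal in time. The classification for several fields on domains with boundary, and its analog in four dimensions, are not addressed here.

## Appendix A. Proof of the Transfer Rules

**Rule 1.** Write $e^{-tH}F(z)$ as the average of $F(z+\sqrt t\,\gamma)$ over a standard Gaussian vector $\gamma$. Its derivatives are the Hermite coefficients of this function of $\gamma$, up to powers of $t$. Bessel's inequality gives the pointwise bound

$$
|\nabla^re^{-tH}F|\le\sqrt{r!}\;t^{-r/2}\|F\|_\infty .
$$

We also use Stein's analyticity theorem [18, Ch. III]. For every symmetric Markov semigroup and $1<p<\infty$, it gives $\|H^je^{-tH}\|_{L^p\to L^p}\le K_{p,j}t^{-j}$, with a constant depending only on $p$ and $j$. By the Marcinkiewicz–Zygmund theorem, the same bound holds for functions with values in a Hilbert space. Splitting $e^{-tH}$ into two halves, we obtain

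$$
\|\nabla^r\Delta^je^{-tH}F\|_p\le K_{r,j,p}\,t^{-r/2-j}\|F\|_\infty, \tag{A.1}
$$

independently of the torus.

The operator in (4.1) is a linear combination of $e^{-tH},\dots,e^{-RtH}$, so $\hat f$ is regular with $c=0$. The closure properties follow from the Leibniz rule and Hölder's inequality, since a contraction between two tensors is bounded by the product of their Hilbert–Schmidt norms.

**Rule 2.** Hölder's inequality and the spectral theorem give

$$
\big\||Z|\,|Y|\big\|_2\le\|Z\|_2^{1-1/R}\|Z\|_4^{1/R}\|Y\|_{4R},\qquad\|H^sZ\|_2\le\|Z\|_2^{1-1/R}\|H^{sR}Z\|_2^{1/R}.
$$

Note that $\varepsilon^{(1-1/R)/2}=t^{-1/2}\varepsilon^{1/2}$. The first inequality therefore proves the statement about products. In the second, take $s=\frac12$ or $s=1$ and use $\|H^{r/2}Z\|_2=2^{-r/2}\|\nabla^rZ\|_2$. For regular $Z$, the last factor is at most $Kt^{-c/R-s}$. The total power of $1/t$ is thus bounded independently of $R$.

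**Rule 3.** We prove both $\hat f\simeq f$ and $\Delta\hat f\simeq Lf$. For $f_1,f_2\in\mathcal T$, let

$$
u(\tau)=\mathbb E[f_1(x)e^{-\tau H}f_2(x)]-\langle f_1,e^{-\tau H_h}f_2\rangle .
$$

By hypothesis $|u|\le K\varepsilon$ on $[0,1]$. By the spectral theorem, $|u^{(2R)}(\tau)|\le Kt^{-2R}$ for $\tau\ge t$. Apply the Landau–Kolmogorov interpolation inequality on $[nt,(n+1)t]\subset[0,1]$, where $1\le n\le2R$. For $r\le2$ it gives

$$
t^r|u^{(r)}(nt)|\le K\big(\varepsilon+\varepsilon^{1-r/(2R)}\big)\le K\varepsilon/t .
$$

So these derivatives are $\tilde O(\varepsilon)$.

For $j=0,1$, consider the two quantities

$$
\big\|\Delta^j\hat f-(L^jf)(x)\big\|_2^2,\qquad\mathbb E\big[\varphi(x)\big(\Delta^j\hat f-(L^jf)(x)\big)\big].
$$

Each is a linear combination of two-time correlators at $\tau=0$ and of their derivatives of order at most two at $t,2t,\dots,2Rt$. Each therefore differs by $\tilde O(\varepsilon)$ from its counterpart in the Witten model. The counterparts are $O(\varepsilon)$, because

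$$
\|(1-e^{-tH_h})^RL^jf\|\le t^R\|H_h^RL^jf\|\le K\varepsilon .
$$

The constants depend only on sup norms of finitely many derivatives of the test functions, and of $h$ on their supports. This gives the stated uniformity.

**Rule 4.** Linear combinations are immediate. For products, write $\Theta_i=Z_i-f_i(x)$ and use

$$
Z_1Z_2-(f_1f_2)(x)=\Theta_1\Theta_2+f_1(x)\Theta_2+f_2(x)\Theta_1 .
$$

All three terms are small. When tested against $\varphi(x)$, the first is $\tilde O(\varepsilon)$ by Cauchy–Schwarz. If $Z_i\simeq f_i$, so are the other two, because $\varphi f_i\in\mathcal T$.

For the Laplacian, let $Y=Z_1-\hat f_1$, which is regular and small. Rule 2 makes $\Delta Y$ small, so $\Delta Z_1\approx Lf_1$. If $Z_1\simeq f_1$, then $Y\simeq0$. Up to errors $\tilde O(\varepsilon)$, which come from products of two small fields,

$$
\mathbb E[\varphi(x)\Delta Y]=\mathbb E[\hat\varphi\,\Delta Y]=\mathbb E[(\Delta\hat\varphi)\,Y]=\mathbb E[(L\varphi)(x)\,Y].
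$$

The last expression is $\tilde O(\varepsilon)$, so $\Delta Z_1\simeq Lf_1$.

The rule for gradients follows from $2\nabla Z_1\cdot\nabla Z_2=\Delta(Z_1Z_2)-Z_1\Delta Z_2-Z_2\Delta Z_1$ and the same identity for $L$. ∎

## Appendix B. Proof of Convergence in Superspace

Let $D=1$ and $\operatorname{dist}(x_\nu,h)\to0$. We use convergence of vectors in varying Hilbert spaces, in the manner of Kuwae and Shioya [19]. All functions $f,f_i$ below are bounded and Lipschitz.

Call a vector *basic* if it is a fixed finite linear combination of vectors $f(x_\nu)$ and $P(Q,\bar Q)e^{-sH}f(x_\nu)$ with $s>0$. The same formula defines its counterpart in the Witten model. The supersymmetry algebra and $\bar Qf(x_\nu)=0$ reduce inner products of basic vectors to equal-time correlators and to those in Lemma 4(b). These inner products therefore converge.

The counterparts of the two types

$$
f(x_\nu),\qquad d\,e^{-sH}f(x_\nu) \tag{B.1}
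$$

are dense in the bosonic and fermionic sectors respectively. For the second type, take $f'\in C_c^\infty(\mathcal X)$ and let $s\to0$.

Write $\Psi_\nu\rightsquigarrow\Psi$ if, for every $\eta>0$, some basic vector is eventually within $\eta$ of $\Psi_\nu$ and has a counterpart within $\eta$ of $\Psi$. Inner products of such sequences converge. A uniformly bounded sequence of operators with a bounded counterpart preserves $\rightsquigarrow$ as soon as it does so on the vectors (B.1).

The operators $\mathcal K_j$ in (2.1) are uniformly bounded and map basic vectors to basic vectors. Multiplication by $f(x_\nu)$ preserves the first type in (B.1). It remains to treat its action on the second type.

Let $F_i=e^{-s_iH}f_i(x_\nu)$, with counterparts $F_{i,h}$. We claim that

$$
\mathbb E\big[f(x_\nu)\,\nabla F_1\cdot\nabla F_2\big]\longrightarrow\int f\,F_{1,h}'F_{2,h}'\,\rho . \tag{B.2}
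$$

By Appendix A, the gradients on the left are bounded pointwise, uniformly in $\nu$. We may therefore replace $f(x_\nu)$ by $F_3=e^{-s_3H}f(x_\nu)$, with an error whose limit superior vanishes as $s_3\to0$. On the right, the same replacement is justified by dominated convergence. In both theories, integration by parts gives

$$
\mathbb E[F_3\nabla F_1\cdot\nabla F_2]=\mathbb E\big[F_3F_1\,HF_2+F_3F_2\,HF_1-F_1F_2\,HF_3\big].
$$

Each $HF_i$ is basic. Each $F_i$ is uniformly bounded and is approximated in $L^2$ by Lipschitz functions of $x_\nu$ with the same bound, so $F_iF_j\rightsquigarrow F_{i,h}F_{j,h}$. This proves (B.2).

Applying (B.2) with $1$, $f$ and $f^2$ gives

$$
\|f(x_\nu)\,dF_1-dF_2\|\longrightarrow\|f\,dF_{1,h}-dF_{2,h}\| .
$$

By density, $F_2$ can be chosen to make the right side arbitrarily small. Hence $f(x_\nu)\,dF_1\rightsquigarrow f\,dF_{1,h}$.

Every operator in (2.1) thus preserves $\rightsquigarrow$. Since the vacuum is basic, the correlators converge. ∎

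## References

[1] R. M. Neal, *Bayesian Learning for Neural Networks*, PhD thesis, University of Toronto (1995).

[2] J. Halverson, A. Maiti and K. Stoner, "Neural Networks and Quantum Field Theory," Mach. Learn. Sci. Tech. 2 (2021) 035002.

[3] M. Demirtas, J. Halverson, A. Maiti, M. D. Schwartz and K. Stoner, "Neural Network Field Theories: Non-Gaussianity, Actions, and Locality," arXiv:2307.03223.

[4] C. Ferko and J. Halverson, "Quantum Mechanics and Neural Networks," arXiv:2504.05462.

[5] S. Frank, J. Halverson, A. Maiti and F. Ruehle, "Fermions and Supersymmetry in Neural Network Field Theories," arXiv:2511.16741.

[6] C. Ferko, J. Halverson and A. Mutchler, "Universality of Neural Network Field Theory," arXiv:2601.14453.

[7] C. Ferko and A. Mutchler, "Neural Network Field Theory at Finite Width," arXiv:2608.21588.

[8] T. R. Harvey, "What Neural Network Field Theory Can and Cannot Realise on a Computer," arXiv:2608.21523.

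[9] Z. Zhang, "Optimal Architecture and Fundamental Bounds in Neural Network Field Theory," arXiv:2604.27050.

[10] E. Witten, "Dynamical breaking of supersymmetry," Nucl. Phys. B 188 (1981) 513.

[11] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer (2014).

[12] D. Bakry, S. Orevkov and M. Zani, "Orthogonal polynomials and diffusion operators," arXiv:1309.5632.

[13] H. Weyl, "On the volume of tubes," Amer. J. Math. 61 (1939) 461.

[14] C.-L. Terng, "Proper Fredholm submanifolds of Hilbert space," J. Differential Geom. 29 (1989) 9.

[15] C.-L. Terng and G. Thorbergsson, "Submanifold geometry in symmetric spaces," J. Differential Geom. 42 (1995) 665.

[16] R. C. Reilly, "On the Hessian of a function and the curvatures of its graph," Michigan Math. J. 20 (1973) 373.

[17] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society (1980).

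[18] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press (1970).

[19] K. Kuwae and T. Shioya, "Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry," Comm. Anal. Geom. 11 (2003) 599.
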